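# Strengthening the Held-Karp TSP Bound: A Loss of Monotonicity with Application

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shmoys and Williamson proved in 1990 that the Held-Karp bound for the symmetric Traveling Salesman Problem (TSP) with triangle inequality is monotone: it cannot fall when nodes are added. We ask whether this property survives the addition of cutting planes, and find that it does not. For a (very small) constant $\gamma>0$, there are arbitrarily large $n$-node instances on which the bound after $\gamma n$ rounds of split cuts is at most $1-\gamma$ times the bound that comb inequalities give on a subset of the nodes. Hence no bound lying between the comb bound and the bound after $o(n)$ rounds is monotone. As an application, we show that the degree equations can affect the value of the comb relaxation under the triangle inequality, which answers a question left open by Goemans and by Schalekamp, Williamson and van Zuylen.

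---

Exact methods for the traveling salesman problem start from the Subtour LP and tighten it with cutting planes. We consider symmetric instances on a node set $V$, with $|V|=n$, whose costs $c$ are nonnegative and satisfy the triangle inequality. Write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(F)$ for $\sum_{e\in F}x_e$. The Subtour LP minimizes $c\cdot x$ over the polytope $P(V)$ given by

$$x(\delta(v))=2\ \ (v\in V),\qquad x(\delta(S))\ge 2\ \ (\emptyset\ne S\subsetneq V),\qquad x\ge0. \tag{1}$$

Its value $B(V)$ is the bound of Held and Karp [11]. A bound $R$ is *monotone* if $R(O)\le R(V)$ for every instance and every $O\subseteq V$ with at least three nodes. The optimal tour cost $OPT$ is monotone, by shortcutting. Shmoys and Williamson [16] showed that $B$ is monotone too, and deduced Wolsey's inequality $B\ge\frac23 OPT$ [18].

The standard way to strengthen (1) is to add comb inequalities [9]. A *comb* consists of a node set $H$, the handle, and an odd number $t\ge3$ of disjoint node sets $T_1,\dots,T_t$, the teeth, each of which meets both $H$ and its complement. Its inequality is

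$$x(\delta(H))+\sum_{j=1}^t x(\delta(T_j))\ \ge\ 3t+1. \tag{2}$$

Let $C(V)$ be the minimum cost subject to (1) and all inequalities (2). If $F$ is the set of edges of $\delta(H)$ that lie inside no tooth, the left side of (2) equals

$$x(F)+\frac12\sum_{j=1}^t\Big[x(\delta(T_j\cap H))+x(\delta(T_j\setminus H))+x(\delta(T_j))\Big], \tag{3}$$

so it is at least $3t$ on $P(V)$.

Split cuts [5], which include all Chvátal-Gomory cuts, give stronger bounds. Call an affine map *integral* if its coefficients and constant terms are integers. The *split closure* of a polyhedron $K$ is

$$K'=\bigcap_h\ \operatorname{conv}\{z\in K: h(z)\le0\text{ or }h(z)\ge1\},$$

where $h$ ranges over the real-valued integral affine functions. Let $K^k$ be the result of $k$ rounds of this operation, and let $S_k(V)$ be the minimum cost over $P(V)^k$. Under the degree equations, $\frac12x(\delta(S))$ is $|S|$ minus the weight of the edges inside $S$. Half the left side of (2) is therefore an integral affine function that is at least $3t/2$ on $P(V)$, and so

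$$B\le C\le S_1\le S_2\le\cdots\le OPT.$$

Both ends of this chain are monotone. Our main result shows that monotonicity fails along a long stretch between them.

**Theorem 1** *There is a constant $\gamma>0$ such that, for infinitely many $n$, there is an $n$-node instance $V$ with a subset $O$ for which $C(O)>0$ and*

$$S_k(V)\le(1-\gamma)\,C(O)\qquad\text{for all }k\le\gamma n.$$

**Proof.** We first turn a system of linear equations into a TSP instance with some special nodes, called hubs; the set $O$ will consist of the other nodes. We then choose a system that has no integral solution, for a counting reason. Combs on $O$ will be able to carry out the count, while split cuts on $V$ will need linearly many rounds.

A *system* has variables $z_i\ge0$ and equations of the form $z(Q)=1$, where $Q$ is a set of variables. Every variable occurs in some equation. Let $K$ be the polytope of solutions. The system comes with a set of *hubs*, and each hub $v$ owns two equations, with variable sets $L_v$ and $R_v$. All these sets are pairwise disjoint, and their members are the *main* variables. The remaining equations are *ordinary*. We number the occurrences of each variable, beginning with the hub equation if it is a main variable.

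Give every equation two nodes, a *head* and a *tail*, and every variable two nodes, a *start* and an *end*. These nodes are the *junctions*. They are all distinct, except that each hub $v$ is itself the head of both of its equations. The junctions thus fall into groups of the forms (head, tail), (start, end) and (tail, hub, tail). Arrange the groups in a ring, and join the last node of each group to the first node of the next by a *ring edge*.

A variable $z_i$ with $m$ occurrences also receives $4m$ nodes of its own, named $p_j,q_j,r_j,s_j$ for $j=1,\dots,m$. This completes $V$. The variable has the following paths.

* Its *on-paths* are the single edge from its start to its end and, for each $j$, the path $p_jq_jr_js_j$ extended at its two ends to the head and tail of the equation containing the $j$th occurrence. The node joined to the head is $s_1$ if $j=1$, and $p_j$ if $j\ge2$.
* Its *off-path* runs from its start through $q_1,p_1,s_1,r_1,\ q_2,p_2,s_2,r_2,\ \dots,\ q_m,p_m,s_m,r_m$ to its end.

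Let $\phi(z)$ be the sum of the ring edges with weight 1, the on-paths of each $z_i$ with weight $z_i$, and the off-path of each $z_i$ with weight $1-z_i$. Then $\phi$ is an integral affine map. For a main variable $z_i$, write $u_i$ for its node $s_1$. The only edges used at a hub $v$ are the edges $vu_i$ with $i\in L_v\cup R_v$, and $vu_i$ has weight $z_i$.

Each quadruple is a version of the exclusive-or gadget of Garey, Johnson and Tarjan [6]; see [2] for an earlier embedding of general 0-1 polytopes in the TSP. The use of an affine map to transfer a rank bound follows Chvátal, Cook and Hartmann [4].

**Lemma 1** *For every $k\ge0$, $\phi(K^k)\subseteq P(V)^k$.*

**Proof.** Let $z\in K$. The vector $\phi(z)$ is a nonnegative combination of paths, each joining two consecutive junctions of the ring, and the paths joining any such pair have total weight 1. Every node that is not a junction is interior to one on-path and to the off-path of its variable. Hence all degrees are 2.

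A cut that separates two junctions separates at least two consecutive pairs, and so has weight at least 2. Any other cut has a side containing no junction. The two paths through a node on that side each cross the cut at least twice, and their weights sum to 1. Thus $\phi(K)\subseteq P(V)$.

If $h$ is an integral affine function, then so is $h\circ\phi$. The lemma now follows by induction on $k$ from the definition of the split closure. $\square$

We next find combs in this graph. A set $\mathcal A$ of ordinary equations is *admissible* if $|\mathcal A|$ is odd, some main variable occurs in it, and each variable has at most one occurrence in $\mathcal A$ other than its first. Let $D(\mathcal A)$ be the set of variables that occur exactly once in $\mathcal A$.

**Lemma 2** *For each admissible $\mathcal A$ there is a comb, with handle and teeth contained in $O$, for which the left side of (2) at $\phi(z)$ equals $3t+z(D(\mathcal A))$ for all $z\in K$. For a main variable $z_i$ in $D(\mathcal A)$, the node $u_i$ lies in the handle and in a tooth that contains no other such node. For any other main variable, $u_i$ lies in none of these sets.*

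**Proof.** Put the head of each equation of $\mathcal A$ into $H$, and make the two ends of its ring edge a tooth. The other end of that edge is not a head.

For each variable $z_i$ that has an occurrence $j\ge2$ in $\mathcal A$, add to $H$ its nodes

$$s_1,r_1,\quad q_2,r_2,\ \dots,\ q_{j-1},r_{j-1},\quad q_j,p_j .$$

Take as teeth its first and $j$th quadruples, and the pairs $\{p_l,q_l\}$ and $\{r_l,s_l\}$ for $1<l<j$. This adds $2(j-1)$ teeth. The teeth are disjoint, each meets $H$ and its complement, and their number is odd and at least 3.

The edges $p_lq_l$ and $r_ls_l$ have weight 1, while $q_lr_l$ and $p_ls_l$ have weights $z_i$ and $1-z_i$. Hence the cut of every tooth has weight 2, and the edges of $\delta(H)$ inside that tooth have total weight 1.

The only other edges used in $\delta(H)$ join the node $s_1$ of a variable $z_i$ to the head of its first equation. Such an edge has weight $z_i$. The head is in $H$ when the first occurrence is in $\mathcal A$, and $s_1$ is in $H$ when a later occurrence is. So the edge is cut exactly when $i\in D(\mathcal A)$, which gives the stated value. The claims about $u_i$ follow because the first occurrence of a main variable is never in $\mathcal A$. $\square$

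Now fix a list of admissible sets, with repetition allowed. Let $\beta$ be the sum of the right sides $3t+1$ of their combs. For main variables, let $\lambda_i$ count the members of the list with $i\in D(\mathcal A)$, and let $\lambda_{ij}$ count those with $i,j\in D(\mathcal A)$.

**Lemma 3** *Suppose that each main variable has a number $\mu_i\le2\lambda_i$, and that $\mu_i+\mu_j\le2\lambda_{ij}$ whenever $i\ne j$ belong to the same hub. Then there are costs $c$ on $V$, satisfying the triangle inequality, such that $C(O)\ge\beta$ and*

$$c\cdot\phi(z)\ \le\ \beta+\sum_{\mathcal A}\big(z(D(\mathcal A))-1\big)-\sum_i\mu_iz_i\qquad\text{for all }z\in K. \tag{4}$$

**Proof.** For $a,b\in V$, let $g(a,b)$ be the number of handles and teeth, over the whole list, that contain exactly one of $a$ and $b$. This function satisfies the triangle inequality, and $g\cdot x$ is the sum of the left sides of the listed comb inequalities. By Lemma 2, for any hub $v$ and distinct main variables $z_i,z_j$,

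$$g(v,u_i)=2\lambda_i,\qquad g(u_i,u_j)=2\lambda_i+2\lambda_j-2\lambda_{ij}. \tag{5}$$

Take the complete graph on $O$ with lengths $g$. Attach each hub $v$ by the edges $vu_i$, $i\in L_v\cup R_v$, with lengths $2\lambda_i-\mu_i\ge0$. Let $c$ be the shortest-path distance in this graph.

By (5) and the hypothesis, no path $u_ivu_j$ is shorter than $g(u_i,u_j)$. Hence $c=g$ on $O$, and summing the comb inequalities gives $C(O)\ge\beta$. Also $c(v,u_i)\le g(v,u_i)-\mu_i$, so $c\cdot\phi(z)\le g\cdot\phi(z)-\sum_i\mu_iz_i$. Lemma 2 turns this into (4). $\square$

We now choose the system. There is a constant $\eta>0$ such that, for arbitrarily large $N$, some simple 10-regular graph $G$ on $N$ vertices has the following property:

$$\text{every set }W\text{ with }1\le|W|\le\eta N\text{ spans fewer than }\tfrac32|W|\text{ edges.} \tag{6}$$

Indeed, for small enough $\eta$, in almost every 10-regular graph at least $7.5|W|$ edges leave each such set [12, Section 4.6].

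The hubs are the vertices of $G$. Each of $L_v$ and $R_v$ has one variable for every 0-1 vector indexed by the ten edges at $v$. Let $L_v(e,b)$ and $R_v(e,b)$ consist of the variables whose vector has entry $b$ at $e$. For each edge $e=vv'$, with its ends taken in a fixed order, introduce a variable $y_e$ and three ordinary equations

$$z(L_v(e,1))+z(L_{v'}(e,0))=1,\qquad z(R_v(e,1))+y_e=1,\qquad z(R_{v'}(e,1))+y_e=1. \tag{7}$$

These form an admissible set with $D=A(v,e)\cup A(v',e)$, where

$$A(v,e)=L_v(e,1)\cup R_v(e,1),\qquad A(v',e)=L_{v'}(e,0)\cup R_{v'}(e,1).$$

Two main variables of a hub $v$ *clash* if at least five of the ten sets $A(v,e)$ contain exactly one of them. For each clashing pair, introduce a variable $w_{ij}$ and the ordinary equation

$$z_i+z_j+w_{ij}=1, \tag{8}$$

which is an admissible set by itself.

List each triple (7) once and each equation (8) three times. For $i\in L_v\cup R_v$, put

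$$\mu_i=|\{e:i\in A(v,e)\}|-2 .$$

Clearly $\mu_i\le2\lambda_i$. If $a$ of the sets $A(v,e)$ contain both $i$ and $j$, and $b$ contain exactly one, then $\mu_i+\mu_j=2a+b-4$. This is at most $2a$ if the pair does not clash, and at most $2(a+3)$ if it does. So Lemma 3 applies.

Put $Z=\sum_{v}\sum_{e\ni v}z(A(v,e))$. The $5N$ triples contribute $Z-5N$ to the first sum in (4), and the equations (8) contribute nothing. The main variables of each hub sum to 2, so $\sum_i\mu_iz_i=Z-4N$. Therefore

$$C(O)\ge\beta,\qquad\text{and}\qquad c\cdot\phi(z)\le\beta-N\quad\text{for all }z\in K. \tag{9}$$

To interpret the system, assign two bits $\sigma_e,\tau_e$ to each edge of $G$. Then $\sigma$ selects one variable from each $L_v$, and $\tau$ selects one from each $R_v$. Direct $e=vv'$ toward $v$ if $\sigma_e\ne\tau_e$, and toward $v'$ otherwise. The two variables selected at a hub clash exactly when its in-degree is at least 5. An integral solution would thus orient $G$ with all in-degrees at most 4, which is impossible.

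The orientation cannot be seen from $\sigma$ alone or from $\tau$ alone, and this is why split cuts are slow. Hiding a variable in the parity of two others is a familiar device in proof complexity; see [1] for related ways of amplifying rank. The induction over partial assignments on an expander follows the pattern of [3].

**Lemma 4** *Let $M=121\cdot2^{10}$. If $kM\le\eta N/4$, then $K^k\ne\emptyset$.*

**Proof.** For a vertex set $X$ of $G$, form $\operatorname{cl}(X)$ by repeatedly adding a vertex that has at least two neighbors in the current set. If $|X|\le\eta N/4$, then $|\operatorname{cl}(X)|\le4|X|$. Otherwise, after $3|X|$ additions we would have $4|X|$ vertices spanning at least $6|X|$ edges, contrary to (6).

A *position of size $s$* consists of a set $X$ with $|X|\le s$, together with values of $\sigma$ and $\tau$ on all edges meeting $U=\operatorname{cl}(X)$, such that every vertex of $U$ has in-degree at most 4. The other edges are *free*.

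Any probability distribution on $(\sigma,\tau)$ gives a solution of the equations: each main variable is the probability that it is selected, and $y$ and $w$ are determined by (7) and (8). Only the constraints $w\ge0$ can fail. For a position $\rho$, let $z^\rho$ be the solution obtained by choosing all free bits uniformly and independently. We claim that

$$z^\rho\in K^k\quad\text{whenever }\rho\text{ has size }s\text{ and }s+kM\le\eta N/4 .$$

The empty position then proves the lemma.

Let $k=0$. At a vertex of $U$, two variables equal 1, they do not clash, and the rest are 0. A vertex outside $U$ has at most one neighbor in $U$. It therefore has a free edge, and all its variables are at most $\frac12$. Hence $w\ge0$ and $z^\rho\in K$.

Let $k\ge1$. By induction $z^\rho\in K^{k-1}$, so we need only consider an integral affine function $h$ with $0<h(z^\rho)<1$. After eliminating $y$ and $w$, the value of $h$ at the solution given by a distribution can be written as

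$$\mathbb E\,[f(\sigma)+f'(\tau)],$$

where each of $f$ and $f'$ is a sum of integer-valued functions, each depending on the ten edges at one vertex. Substitute the bits fixed by $\rho$, and expand $f$ and $f'$ in the characters $\chi_J(\sigma)=\prod_{e\in J}(-1)^{\sigma_e}$, where $J$ ranges over sets of free edges. The coefficients $\hat f(J)$ and $\hat f'(J)$ are multiples of $2^{-10}$. Call a nonempty $J$ *active* if either coefficient is nonzero. Every active set lies in the star of some vertex.

Greedily choose pairwise vertex-disjoint active sets $J_1,\dots,J_\ell$, stopping when $\ell=2^{10}$ or when no more can be added. Let $Y$ consist of their vertices and all neighbors of those vertices, so that $|Y|\le M$. Put $U'=\operatorname{cl}(X\cup Y)$, and call a free edge *new* if it meets $U'$.

We orient the new edges. Those leaving $U'$ are directed outward. Since $|U'|\le\eta N$, (6) shows that every nonempty subgraph on $U'\setminus U$ has a vertex of degree at most 2. Removing such vertices in turn, we can orient the edges inside $U'\setminus U$ with in-degrees at most 2. A vertex of $U'\setminus U$ has at most one edge from $U$, so its in-degree is now at most 3. We may therefore reverse one edge in any of the vertex-disjoint sets $J_j$ without creating an in-degree above 4. In this way we can prescribe each of the signs

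$$o_j=\chi_{J_j}(\sigma)\chi_{J_j}(\tau),$$

which depend only on the orientation.

Once the orientation is fixed, each choice of $\sigma$ on the new edges determines $\tau$ there, and gives a position $\rho'$ of size $s+M$. By induction, $z^{\rho'}\in K^{k-1}$.

Suppose first that $\ell<2^{10}$. Every active set shares a vertex with some $J_j$, so it lies in the star of a vertex of $Y$ and consists of new edges. Thus $\rho'$ determines $f$ and $f'$, and $h(z^{\rho'})$ is an integer. If $\sigma$ is uniform on the new edges, then so is $\tau$. Hence $z^\rho$ is the average of the points $z^{\rho'}$, as required.

Suppose instead that $\ell=2^{10}$. Choose the signs $o_j$, and further signs $\varepsilon_j$, so that

$$\varepsilon_j\big(\hat f(J_j)+o_j\hat f'(J_j)\big)=|\hat f(J_j)|+|\hat f'(J_j)|\ \ge\ 2^{-10}.$$

Let $z^+$ be the average of $z^{\rho'}$ over the choices with $\chi_{J_j}(\sigma)=\varepsilon_j$ for all $j$. Define $z^-$ in the same way with the signs $-\varepsilon_j$. Both points lie in $K^{k-1}$.

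Consider a nonempty set $J$ of free edges within a star. No star contains two of the sets $J_j$. So, under the distributions defining $z^\pm$, the means of $\chi_J(\sigma)$ and $\chi_J(\tau)$ are $\pm\varepsilon_j$ and $\pm\varepsilon_jo_j$ if $J=J_j$, and are zero if $J$ is none of the $J_j$. These means determine the main variables affinely, and they all vanish for $z^\rho$. It follows that

$$z^\rho=\tfrac12(z^++z^-),\qquad h(z^+)\ge h(z^\rho)+1>1,\qquad h(z^-)\le h(z^\rho)-1<0 .$$

In both cases $z^\rho$ is a convex combination of points of $K^{k-1}$ at which $h\le0$ or $h\ge1$. Hence $z^\rho\in K^k$. $\square$

Lemmas 1 and 4, together with (9), give $S_k(V)\le\beta-N$ for $k\le\eta N/(4M)$. The system has $O(N)$ equations of bounded size, and each variable occurs a bounded number of times. So the list has $O(N)$ combs, each of bounded size, and $n,\beta\le\kappa N$ for an absolute constant $\kappa$. Consequently

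$$S_k(V)\le(1-1/\kappa)\,\beta\le(1-1/\kappa)\,C(O)\qquad\text{for all }k\le\frac{\eta n}{4M\kappa}.$$

The theorem follows with $\gamma=\min\{1/\kappa,\ \eta/(4M\kappa)\}$. $\square$

**Corollary 1** *If a bound $R$ satisfies $C\le R\le S_{k(n)}$ on all $n$-node instances, where $k(n)=o(n)$, then $R$ is not monotone.*

**Proof.** On a large enough instance from Theorem 1, $R(V)\le(1-\gamma)R(O)$ and $R(O)>0$. $\square$

The corollary covers the comb bound, the bound from Letchford's domino-parity inequalities [13], and the Chvátal and split closures of every fixed positive rank.

It also covers any relaxation that adds to the combs a set of inequalities valid for closed spanning walks on at most $q$ shrunken nodes, with $q$ fixed. To see this, map $x$ to the shrunken vector together with half the degree of each shrunken node. Under the degree equations this map is integral. It sends $P(V)$ into one of finitely many rational polyhedra, defined by cut constraints, whose integer points are the connected Eulerian multigraphs. Every rational polyhedron has finite Chvátal rank [15], so the argument of Lemma 1 bounds the split rank of these inequalities in terms of $q$ alone.

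The closest earlier result that we know of is due to Gutekunst and Williamson [10]. They showed that a certain semidefinite relaxation of the TSP is not monotone, and can fall by an unbounded factor. That relaxation does not dominate $B$. A bound between $B$ and $OPT$ always has $R(V)\ge\frac23R(O)$, by Wolsey's inequality, so here a constant factor is the most that can be lost.

The constant $\gamma$ in our proof is tiny and the instances are huge. For the comb bound itself, the effect appears on a small instance.

**Theorem 2** *There is a 13-node instance $V$ with a 12-node subset $O$ such that $C(V)\le29$ and $C(O)\ge30$.*

**Proof.** Let $O=\{1,\dots,12\}$ and $V=O\cup\{0\}$. Let $x$ be 1 on the six edges $\{1,2\},\{3,4\},\dots,\{11,12\}$, and $\frac12$ on the edges of the cycles

$$(0,1,9,11)\qquad\text{and}\qquad(0,3,5,12,10,7,2,4,8,6).$$

Each of the following combs has left side 10 at $x$.

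| Handle | Teeth |
|---|---|
| $\{1,9,11\}$ | $\{1,2\},\ \{9,10\},\ \{11,12\}$ |
| $\{3,5,11,12\}$ | $\{3,4\},\ \{5,6\},\ \{9,10,11,12\}$ |
| $\{1,2,7,9,10\}$ | $\{1,2,3,4\},\ \{7,8\},\ \{9,10,11,12\}$ |

Define $g$ from these combs as in Lemma 3. The $g$-distances from node 0 to nodes $1,3,11,6$ are $4,3,5,1$. Any two of $1,3,11$ lie together in exactly one of the twelve sets, and none shares a set with 6. We can therefore attach node 0 to these four nodes by edges of lengths $3,2,4,2$ without shortening any distance in $O$. For the resulting shortest-path costs, $C(O)\ge30$ and $c\cdot x\le29$.

It remains to check that $x$ is feasible. Every cut contains a positive even number of half-edges. If it contains two, then the side missing node 0 is an arc of one of the cycles. A single node cuts one unit edge, and by inspection every longer arc cuts at least two.

If a cut contains four or more half-edges, it has weight at least 2, with equality only if it contains exactly four and no unit edge. Contracting the unit edges gives a 4-regular graph on seven vertices. Its only parallel edges join $\{9,10\}$ to $\{11,12\}$, and these two vertices have no common neighbor. So the smaller side of a four-edge cut is a single vertex or this pair.

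Thus $x\in P(V)$, and its cuts of weight 2 are those of the single nodes, the six unit edges and $\{9,10,11,12\}$. Each of these is crossed exactly twice by the union $\xi$ of the cycles $(0,1,2,4,3)$ and $(5,6,8,7,10,9,11,12)$, which lies in the support of $x$.

All cuts of $x$ have integer weight, so a violated comb would have left side exactly $3t$. By (3), its left side at $\xi$ would also be $3t$. This is impossible, since $3t$ is odd and all cuts of $\xi$ are even. $\square$

Our construction also settles a question about the degree equations. Goemans and Bertsimas [8] proved that these can be dropped from (1) without changing $B$; this is the *parsimonious property*. Goemans [7] compared classes of cutting planes in the absence of the degree equations, and noted that his ratios would carry over if the equations never affected the value. Some systems of inequalities are known to lack the property, by work of Letchford and of Oswald, Reinelt and Theis (see [17]). Schalekamp, Williamson and van Zuylen [14] record the case of combs as unknown.

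**Theorem 3** *There is an instance satisfying the triangle inequality on which the minimum cost subject only to $x\ge0$, the cut constraints of (1) and the comb inequalities (2) is strictly less than $C$.*

**Proof.** Take a system with two hubs, in which each of the four hub equations has three variables. Add an equation (8) for each of the 66 pairs of main variables, including pairs at different hubs, and list each such equation once. Let $z^*\in K$ have all main variables equal to $\frac13$.

We claim that $\phi(z^*)$ satisfies every comb inequality. Fix a comb, and let $h(z)$ be half the difference between the left and right sides of (2) at $\phi(z)$. On $K$, this is an integral affine function of the main variables, and $h\ge-\frac12$. Using the four hub equations, write $h$ with an integer constant term $-m$ and with integer coefficients $0,a_l,b_l$ on the variables of the $l$th equation, where $0\le a_l\le b_l$.

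Suppose that $h(z^*)<0$. Then $\sum_l(a_l+b_l)\le3m-1$, so $m\ge1$. The point with values $(\frac12,\frac12,0)$ in every hub equation lies in $K$, and so $\sum_la_l\ge2m-1$. Hence $4m-2\le3m-1$, which forces $m=1$ and $\sum_la_l=\sum_lb_l=1$. One equation therefore has coefficients $(0,1,1)$, and the others have only zeros. Give this equation the values $(\frac23,\frac16,\frac16)$ and leave the other main variables at $\frac13$. This point lies in $K$ and has $h=-\frac23$, a contradiction. The claim follows.

Now merge the two hubs into one node $v$, and let $x$ be the image of $\phi(z^*)$. Every cut or comb on the merged node set comes from one on $V$. So $x$ satisfies all cut and comb inequalities, and it has degree 4 at $v$.

Define $g$ and $\beta$ as before. By Lemma 2, $g\cdot x=\beta$. Attach $v$ to each of the twelve nodes $u_i$ by an edge of length $g(v,u_i)-1$, and let $c$ be the shortest-path distance. Since $\lambda_{ij}=1$ for every pair, (5) shows that $c=g$ on $O$. Hence

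$$c\cdot x\le\beta-4 .$$

On the other hand, $c(v,a)\ge g(v,a)-1$ for every $a\in O$, by the triangle inequality for $g$. So every $x'$ that satisfies (1) and (2) has

$$c\cdot x'\ \ge\ g\cdot x'-x'(\delta(v))\ \ge\ \beta-2 . \qquad\square$$

We have not determined the largest factor by which adding nodes can lower the comb bound; it lies between $30/29$ and $3/2$. We also leave open whether some monotone lower bound, computable in polynomial time, dominates the Subtour LP with three-tooth combs.
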